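# NC-Approximation Algorithms for the Steiner Problem with Ratio 1.288 + ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $\epsilon>0$ we give a deterministic $\mathcal{NC}$-algorithm with approximation ratio $1.288+\epsilon$ for the Steiner problem in undirected networks. On $n$ vertices and $m$ edges it runs in $O(\log^2 n)$ time on polynomially many processors, or in polylogarithmic time on $O(m^{1+\epsilon})$ processors. The constant $1.288$ comes from the recent sequential algorithm of Li, Zeng, Zhang and Zhang, whose rounding theorem we use. Our main step is to solve their linear program approximately, in parallel, without listing its variables or constraints.

## 1 Introduction

Sequential approximation algorithms for the Steiner problem have advanced much further than parallel ones. Zelikovsky's ratio $11/6$ [18] was lowered in several steps to $1.55$ by Robins and Zelikovsky [15], and then to $\ln 4+\epsilon\approx1.387$ by Byrka, Grandoni, Rothvoß and Sanità [2]; see also Traub and Zenklusen [17]. In December 2026, Hajiaghayi and Hajiaghayi [8] obtained $\ln4-3\cdot10^{-6}$, and Li, Zeng, Zhang and Zhang [9] obtained $1.288$. For polylogarithmic parallel time, the best published ratio we know of is still the $5/3+\epsilon$ of Prömel and Steger [14]. Their algorithm is randomized and takes $O(\log^2n)$ time.

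We obtain ratio $1.288+\epsilon$ deterministically within the same time bound, for every fixed $\epsilon>0$. A second implementation takes polylogarithmic time on only $O(m^{1+\epsilon})$ processors. It also gives a sequential $O(m^{1+\epsilon})$ algorithm, whereas the running time in [9] is a polynomial of very large degree. We do not improve the sequential ratio itself.

The core of the paper is an algorithm for a forest problem in which the terminals are well separated. We use the linear program of [9], which has a variable and a constraint for every set of terminals up to a large constant size. We show that a constant number of parallel improvement steps bring us close to its optimum. Each step needs only many disjoint copies of one small labelled tree, and these can be found by counting. We also show that the rounding guarantee of [9], stated there for optimal solutions, extends to nearly optimal ones.

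The linear program, its randomized rounding and the idea of separating the scales of an instance are due to [9]. We combine them with colour coding [1], a perturbation argument in the style of Ekeland [4], and derandomization by small sample spaces [10, 13]. Penalty methods for packing programs are classical, cf. [11]. Counting was used for packing short paths in parallel in, for example, [7].

Our model is the CREW PRAM. Hidden constants, including the exponents in polylogarithmic bounds, may depend on $\epsilon$.

## 2 Short Forests on Separated Terminals

In this section networks have positive rational weights, and $m$ bounds their numbers of vertices and edges. We write $smt(N,J)$ for the length of a Steiner minimum tree for $J$ in $N$. Let $\Delta\ge1$ be a fixed integer.

**Separated Forest Problem (SFP)**
*Input:* A network $N=(V,E;w)$ and a set $U\subseteq V$ of $k$ terminals with pairwise distances at least $1$.
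*Output:* A subgraph $F$ containing $U$ of minimum *value* $w(F)+\Delta\cdot(\text{number of components of }F)$.

Let $opt$ be the minimum value. A tree containing $j\ge2$ terminals has length at least $j/2$, as one sees by walking around it. Hence $k\le2\,opt$.

*The linear program and its rounding.* Fix an integer $\ell\ge6\Delta$ and put $L=2\ell-2$. A *group* is a nonempty subset of $U$ with at most $L$ elements. A vector $x\ge0$ indexed by the groups is *feasible* if

$$\sum_{J\ni i}x_J=1\quad(i\in U),\qquad \sum_{J\cap B\ne\emptyset}x_J+\sum_{J\supseteq B}x_J\ge2\quad(B\text{ a group}).\tag{1}$$

Let $G$ be a network containing $U$ and a further vertex $r$. For $Y\subseteq U$ let $\phi_J(Y)$ be the least length of a subgraph of $G$ that joins every vertex of $J\setminus Y$ to $(J\cap Y)\cup\{r\}$.

To round $x$, give each group $J$ in its support an independent exponential clock of rate $x_J$. When $J$ rings, buy a subgraph attaining $\phi_J(Y)$, where $Y$ is the union of the groups that rang earlier. For every order of the clocks, the purchases join $U$ to $r$. Let $\mathcal E(G,x)$ be the expected sum of their lengths.

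**Theorem 1.** [9, Sections 1.1 and 4, Appendix A] *Let $c_{\min}$ and $c_{\max}$ be the extreme edge lengths of a minimum spanning tree of $U\cup\{r\}$ in the metric of $G$. Assume that all distances in $G$ are at most $c_{\max}$ and that $\ell\ge3c_{\max}/c_{\min}$. If $x$ minimizes $\sum_J smt(G,J\cup\{r\})\,x_J$ among the feasible vectors, then $\mathcal E(G,x)$ is at most $\rho:=1.288$ times this minimum.* □

For an instance of SFP, let $N^r$ arise from $N$ by joining a new vertex $r$ to every terminal by an edge of length $\Delta$. A subgraph of $N^r$ joining $U$ to $r$ gives a solution of SFP whose value is at most its length.

Put $c(J)=\Delta+smt(N,J)$, omitting groups for which this is infinite. Let $lp(N)$ be the minimum of $c(x)=\sum_Jc(J)x_J$ over feasible $x$. The terminals of a tree can be partitioned into groups spanned by edge-disjoint subtrees, with all but one group of size at least $\ell$ [9, Lemma 4.1]. Every partition of $U$ into groups is feasible, so

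$$lp(N)\le opt+\Delta k/\ell.\tag{2}$$

We rewrite (1) in packing form. A *row* is either a terminal $i$ or a group $B$ with $|B|\ge3$. With $t^+=\max\{t,0\}$, define for $J\subseteq U$

$$a_i(J)=|J\cap\{i\}|,\qquad a_B(J)=\min\Big\{1,\frac{(|J\cap B|-1)^+}{|B|-2}\Big\}.$$

For a row $R$ write $a_R(x)=\sum_Ja_R(J)x_J$.

**Fact 2.** *A vector $x\ge0$ is feasible if and only if $a_i(x)=1$ and $a_B(x)\le1$ for all rows $i$ and $B$. For disjoint sets $J_1,J_2$ and every row $R$ we have $a_R(J_1)+a_R(J_2)\le a_R(J_1\cup J_2)$. In particular, splitting groups preserves feasibility.*

*Proof.* For $|B|\le2$ the inequality in (1) follows from the equations. For $|B|\ge3$, sum the identity

$$(|B|-2)a_B(J)=|J\cap B|-\mathbf 1[J\cap B\neq\emptyset]-\mathbf 1[J\supseteq B]$$

with weights $x_J$. The second claim is immediate unless $R=B$ and both sets meet $B$. In that case its left side is at most $(|(J_1\cup J_2)\cap B|-2)/(|B|-2)$, which suffices. □

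We shall not compute an optimal vector, so we first remove optimality from Theorem 1.

**Lemma 3.** *For every $0<\epsilon\le1$ there is $\eta_0=\eta_0(\Delta,\ell,\epsilon)>0$ such that, in every instance of SFP, every rational feasible $x$ with $c(x)\le lp(N)+\eta_0k$ satisfies*

$$\mathcal E(N^r,x)\le\rho\,lp(N)+\epsilon k.$$

*Proof.* We find a vector near $x$ that is exactly optimal in another network. Choose a small rational $\kappa>0$ such that, with $\gamma=(3L+1)\kappa$ and $\lambda=\gamma+3\kappa$, we have $\rho(\kappa+\lambda)\le\epsilon/3$.

Let $x'$ minimize $c(x')+\kappa\sum_{|J|\ge2}|x'_J-x_J|$ among the feasible vectors. Compare with $x$, and note that the singleton coordinates are determined by the others. This gives

$$\xi:=\|x-x'\|_1\le(L+1)\eta_0k/\kappa.$$

By the optimality conditions there are rational $e_J\in[-1,1]$, zero on singletons, such that $x'$ is optimal for the linear costs $c(J)+\kappa e_J$. Since $\sum_J|J|x_J=k$ on all feasible vectors, it is also optimal for

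$$c'(J)=c(J)+\kappa e_J+\lambda|J|.$$

Moreover, $c'(x')\le lp(N)+(\kappa+\lambda)k$.

Construct a network $G$ containing $U\cup\{r\}$ as follows. For every group $J$ of finite cost, take a copy, on new vertices, of a Steiner minimum tree for $J$ in $N$. Join each $i\in J$ to its copy by a *pendant* edge of length $\gamma$. Join one vertex of the copy to $r$ by an edge of length $\Delta+\kappa(3|J|+e_J)$. This *private tree* of $J$ has length $c'(J)$.

Every terminal is now at distance exactly $\Delta+\lambda$ from $r$. Thus $c_{\max}=\Delta+\lambda\le2\Delta$ and $c_{\min}\ge1$. Finally, join every two vertices by a *cap* edge of length $\Delta+\lambda$. Then $G$ satisfies the assumptions of Theorem 1.

We claim that every group $J$ has a partition into sets $J_b$ with

$$smt(G,J\cup\{r\})\ge\sum_bc'(J_b).$$

Root a Steiner minimum tree at $r$, and move the upper end of each cap edge to $r$. Split the tree at $r$ into branches, and let $J_b$ be the part of $J$ in branch $b$. Ignore empty parts. The copied edges of branch $b$ project to a connected subgraph of $N$ spanning $J_b$.

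Call the length of the branch's pendant edges and root edge, minus $\Delta$, its *excess*. It suffices to show that the excess is at least $\kappa e_{J_b}+\lambda|J_b|$. This number is at most $\gamma(|J_b|+1)$.

If the branch is a single cap edge, its excess is $\lambda$, as required. Otherwise each terminal in the branch meets a pendant edge of the branch. If there are more than $|J_b|$ pendant edges, or if the root edge is a cap edge, the excess is at least $\gamma(|J_b|+1)$.

In the remaining case all terminals of the branch are leaves. The branch then lies in the private tree of one group $J'\supseteq J_b$, and its excess is $\kappa(3|J'|+e_{J'})+\gamma|J_b|$. This is the required amount if $J'=J_b$, and at least $\lambda|J_b|+2\kappa$ otherwise. The claim follows.

By the claim and Fact 2, every feasible vector costs at least $c'(x')$ in $G$. The private trees show that $x'$ costs no more. Hence $x'$ is optimal in $G$, and $\mathcal E(G,x')\le\rho\,c'(x')$ by Theorem 1.

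Each $\phi_J(Y)$ is no larger in $N^r$ than in $G$. Indeed, redirect cap edges to $r$ as before and project to $N$. Then replace each needed root edge by an edge from $r$ to a terminal of its branch. Thus

$$\mathcal E(N^r,x')\le\rho\,lp(N)+\epsilon k/3.$$

It remains to compare $x$ with $x'$ in $N^r$. Let $Y_t$ be the union of the groups that have rung by time $t$, and put $P_J^x(t)=\mathbb E\,\phi_J(Y_t)$. The clock of $J$ has hazard rate $x_J$, and $\phi_J(Y_t)=0$ once it has rung. So, as in [9, Proposition 5.1],

$$\mathcal E(N^r,x)=\sum_Jx_J\int_0^\infty P_J^x(t)\,dt.$$

For every feasible vector we have $P_J^x(t)\le\Delta|J|e^{-t}$. Coupling the events that the individual groups have rung gives

$$|P_J^x(t)-P_J^{x'}(t)|\le L\Delta t\sum_{J'\cap J\ne\emptyset}|x_{J'}-x'_{J'}|.$$

The groups meeting a fixed $J'$ have total $x$-weight at most $L$. Splitting the integrals at $t_0$ therefore yields

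$$\mathcal E(N^r,x)-\mathcal E(N^r,x')\le\Delta ke^{-t_0}+L^2\Delta t_0^2\,\xi+L\Delta\xi.$$

Choose first $t_0$ and then $\eta_0$ so that this is at most $2\epsilon k/3$. □

*Packing small trees.* Call an algorithm *fast* if it is deterministic and takes polylogarithmic time on $m\log^{O(1)}m$ processors. Sorting, connected components, minimum spanning trees and maximal independent sets [6] have fast algorithms. We also use the following sample spaces.

**Fact 4.** [13] *There is a sample space of size polynomial in $2^{df}$, $\log m$ and $1/\zeta$ carrying $m$ variables with values in $\{0,1\}^f$, any $d$ of which are within statistical distance $\zeta$ of uniform. For constant $d$ and polylogarithmic $2^f$ and $1/\zeta$, it can be listed fast, or in $O(\log^2m)$ time on polynomially many processors.* □

Let $\delta>0$ be a rational constant and let $h$ be polylogarithmic in $m$. An instance is *$(h,\delta)$-shallow* if any two vertices at distance $d\le1/\delta$ are joined by a path with at most $h$ edges and length at most $d+\delta$. Let $\hat w$ be $w$ rounded up to multiples of $\delta/h$.

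Suppose that some terminals carry labels from a set of constant size. A *pattern* is a rooted tree with the following properties:

- It has at most $2L$ vertices.
- Between $2$ and $L$ of its vertices are labelled, with distinct labels.
- Its edge lengths are positive multiples of $\delta$ with sum at most $L\Delta+1$.

There are constantly many patterns. A *copy* of a pattern maps its vertices into $V$, sending each labelled vertex to a terminal with the same label. For each pattern edge it specifies a walk between the images of the ends. This walk has at most $h$ edges, and its $\hat w$-length is at most the length of the pattern edge.

The *group* $J_C$ of a copy $C$ is the image of the labelled vertices. Its *length* is that of the pattern, and is at least $smt(N,J_C)$. Copies are *disjoint* if their groups are.

**Lemma 5.** *There is a fast algorithm that, given a pattern and $\nu>0$, returns a family of disjoint copies. If at least $\nu$ disjoint copies exist, it returns at least $\nu/(2L)$.*

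*Proof.* We generate copies from the root downwards by an acyclic graph of states.

- The start state chooses the image of the root.
- A *vertex state* records a pattern vertex and its image. It fails if a prescribed label is not matched. Otherwise it forks into one walk state for each child edge and, if the pattern vertex is labelled, a leaf that emits its image.
- A *walk state* records a pattern edge, the current vertex, the number of edges used and their $\hat w$-length. It chooses between stopping there and taking a further admissible edge.

Replace all choices by balanced trees of binary choices. The resulting graph has size $O(mh^2)$ and depth at most $H$, for a power of two $H=O(h\log m)$. A derivation has at most $3L$ branches, so there are at most $2^{3LH}$ copies.

A bottom-up pass counts the derivations from each state that avoid a given set of deleted terminals. Choosing in proportion to these counts generates a uniformly random surviving copy. A top-down pass gives the probability that it contains any given terminal. All numbers have polylogarithmically many bits, so both passes are fast.

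Assume that at least $\nu$ disjoint copies exist; the algorithm gives up if a bound asserted below fails. Put $g=\nu/(L(3LH+1))$. In one round, delete all terminals whose probability exceeds $1/g$. There are fewer than $Lg$ of them. Stop if at least half of the copies survive the round, and repeat otherwise.

In $3LH+1$ rounds fewer than $\nu$ terminals are deleted, so some copy survives. The count therefore cannot halve in all of these rounds. When we stop, every terminal has probability at most $2/g$.

At each choice, round the smaller probability down to a multiple of $1/H$, and increase the other accordingly. The probability of reaching any leaf grows by a factor of at most $(1+2/H)^H<8$. Every terminal now has probability at most $16/g$.

We carry out $\lceil g\rceil$ derivations simultaneously, with a token on every pending state or reached leaf. There are at most $3L\lceil g\rceil$ tokens. For a token $a$, let $\pi_a\in[0,1]^U$ list the probabilities that its branch emits the terminals. Then $\|\pi_a\|_2^2\le L$. Put $y=\sum_a\pi_a$, which one top-down pass computes. Initially $\|y\|_2^2\le32L\lceil g\rceil$.

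In one step all tokens not yet at leaves advance. Take their choices from Fact 4 with $d=2$, $2^f=H$ and $\zeta=H^{-3}$. Each pair of values then has probability at most $(1+1/H)H^{-2}$. Since all vectors are nonnegative, the new vector $y'$ satisfies

$$\mathbb E\,\|y'\|_2^2\le(1+1/H)\|y\|_2^2+3L^2\lceil g\rceil.$$

Try all sample points and keep the best one. After $H$ steps we have $\lceil g\rceil$ copies, $y_i$ counts those containing $i$, and $\|y\|_2^2=O(H\lceil g\rceil)$.

The intersection graph of their groups thus has average degree $O(H)$. Take a maximal independent set among the vertices of at most twice the average degree. It gives $\Omega(\lceil g\rceil/H)=\Omega(\nu/H^2)$ disjoint copies.

Finally, repeat this procedure on the terminals not yet covered, with $\nu/2$ in place of $\nu$. As long as fewer than $\nu/(2L)$ copies have been collected, at least $\nu/2$ of the assumed disjoint copies are untouched. So $O(H^2)$ repetitions suffice. □

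*Solving the linear program.* Fix a rational $0<\eta\le1$ and put

$$\delta=\min\Big\{\frac{\eta}{6L},\frac1{L\Delta}\Big\},\quad \Lambda=\frac{L^2\Delta}{\eta},\quad D=2^{\lceil2L/\eta\rceil},\quad M=\Big\lceil\frac{2\Lambda L(2D+1)}{\eta}\Big\rceil.$$

The *saving* of a group is $s(J)=\Delta|J|-c(J)$. A feasible vector therefore costs $\Delta k$ minus its total saving. The saving $s(C)$ of a copy is $\Delta(|J_C|-1)$ minus its length, so $s(C)\le s(J_C)$.

We maintain a multiset $\mathcal X$ of copies, initially empty. Each contributes $1/M$ to the coordinate of its group in a vector $x$. Put $u_i=1$ and $u_B=1+2\eta$, and define

$$S=\frac1M\sum_{C\in\mathcal X}s(C),\qquad \Phi=S-\Lambda\sum_R\big((a_R(x)-u_R)^+\big)^2.$$

Let $z_R=2\Lambda(a_R(x)-u_R)^+$, and call $R$ *active* if $z_R>0$. The *price* of a group is $z(J)=\sum_Rz_Ra_R(J)$. The *gain* of a copy is $s(C)-z(J_C)$.

A *move* either adds disjoint copies, each of gain at least $\eta$, or removes disjoint members of $\mathcal X$, each of gain at most $-\eta$.

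**Lemma 6.** *Throughout any sequence of moves the following hold.*

*(i) $a_R(x)\le u_R+\eta$ for every row $R$. In particular, each terminal lies in the groups of at most $2M$ members of $\mathcal X$.*

*(ii) Let $\Gamma(i)$ be the union of $\{i\}$ and the active sets containing $i$. Then $|\Gamma(i)|\le1+2L/\eta$, and $i$ lies in at most $D$ active sets.*

*(iii) A move with $t$ copies increases $\Phi$ by at least $t\eta/(2M)$.*

*Proof.* By Fact 2, a move changes each $a_R(x)$ by at most $1/M\le\eta/2$. Suppose $a_R(x)>u_R+\eta/2$. Then $z_R>L^2\Delta$. Nonzero coefficients are at least $1/L$ and savings are at most $L\Delta$. So every copy that would increase $a_R(x)$ has negative gain. This proves (i).

For distinct $i,j\in B$ we have

$$(|B|-2)a_B(J)\le|J\cap(B\setminus\{i,j\})|+\mathbf 1[i,j\in J].$$

If $B$ is active, summing with weights $x_J$ and using (i) gives $\sum_{J\ni i,j}x_J>\eta$. For fixed $i$, these sums add up over all $j\neq i$ to at most $2L$. This proves (ii).

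The first-order change of $\Phi$ in a move is at least $t\eta/M$. A row contributes an error only if it changes and is active before or after the move. By (ii) there are at most $tL(2D+1)$ such rows. Each contributes at most $\Lambda/M^2$, so (iii) follows from the choice of $M$. □

The proof also shows how to list the active sets: inspect the constantly many terminals that share a group with a given one.

The price is not additive over terminals. To control it we encode the active sets in labels. Given a colouring $\chi$ of $U$ with constantly many colours, label each terminal $i$ for which $\chi$ is injective on $\Gamma(i)$ by

$$\Big(\chi(i),\ z_i,\ \{(\chi(B),z_B): i\in B,\ B\text{ active}\}\Big).$$

Leave the other terminals unlabelled. The numbers $a_R(x)$ are bounded multiples of $1/(M\cdot L!)$, so there are constantly many possible labels. Write $\Gamma(J)=\bigcup_{i\in J}\Gamma(i)$.

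**Lemma 7.** *Suppose that $\chi$ is injective on $\Gamma(J)$, and that $i\mapsto i'$ is a label-preserving bijection from $J$ to a group $J'$. Then $z(J')\le z(J)$.*

*Proof.* The terminal rows contribute equally. Let $B'$ be an active set containing some $i'\in J'$. By equality of labels there is an active set $B\ni i$ with $\chi(B)=\chi(B')$ and $z_B=z_{B'}$. In particular $|B|=|B'|$.

Since $\chi$ is injective on $\Gamma(J)$, the set $B$ depends only on $B'$ and not on the choice of $i'$. Assign $B'$ to $B$. The preimage $X$ of $J'\cap B'$ lies in $J\cap B$, and $a_{B'}(J')=a_B(X)$.

Two different sets assigned to $B$ cannot share a terminal $i'\in J'$, because $\chi$ is injective on $\Gamma(i')$. Their preimages are therefore disjoint subsets of $J$. By Fact 2, their total contribution to $z(J')$ is at most $z_Ba_B(J)$. □

**Lemma 8.** *On $(h,\delta)$-shallow instances there is a fast algorithm that reaches, by constantly many moves, a multiset $\mathcal X$ with $S\ge\Delta k-lp(N)-6\eta k$.*

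*Proof.* Fact 4 provides polylogarithmically many colourings, with constantly many colours, such that each set of at most $L(1+2L/\eta)$ terminals is coloured injectively by at least half of them. Let $\Pi$ be the constant number of patterns over the resulting labels. Put

$$\omega=\frac{\eta}{L\Delta},\qquad \nu=\frac{\omega k}{2L\Pi},\qquad \theta=\min\Big\{\frac{\omega}{4L^2\Pi},\ \frac1{4L^2\Lambda(D+1)}\Big\}.$$

We generate candidate moves in two ways.

- For each colouring and each pattern, apply Lemma 5 with this $\nu$, and keep the returned copies of gain at least $\eta$.
- Compute a maximal disjoint family among the members of $\mathcal X$ of gain at most $-\eta$.

If some candidate has at least $\theta k$ copies, perform one such move and repeat. Otherwise stop. Initially $\Phi=0$, and always $\Phi\le S\le2\Delta k$. By Lemma 6 there are constantly many moves.

Consider the final state. Let $x^*$ attain $lp(N)$, and call a group *good* if $s(J)-z(J)\ge2\eta$. We claim that the good groups have $x^*$-weight less than $\omega k$.

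Otherwise a maximal disjoint family of good groups has at least $\omega k/L$ members, since its terminals meet every good group. For some colouring, at least half of these members $J$ have $\Gamma(J)$ coloured injectively.

Such a $J$ satisfies $|J|\ge2$ and $smt(N,J)\le L\Delta$. In a Steiner minimum tree for $J$, suppress the vertices of degree two outside $J$. Fewer than $2L$ segments remain. Replace each by a path with at most $h$ edges, pass to $\hat w$, and round its length up to a multiple of $\delta$. This costs at most $3\delta$ per segment. So $J$ is the group of a copy of length at most $smt(N,J)+\eta$.

At least $\nu$ of these disjoint copies have the same pattern. By Lemma 7, *every* copy of that pattern has gain at least $\eta$. Lemma 5 then returns at least $\nu/(2L)\ge\theta k$ of them, contrary to termination. This proves the claim, and hence

$$\sum_Jx^*_J\,(s(J)-z(J))\le2\eta k+L\Delta\omega k=3\eta k.\tag{3}$$

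By termination and Lemma 6(i), at most $2ML\theta k$ members of $\mathcal X$ have gain at most $-\eta$. Every member has positive saving and price at most $2\Lambda\eta L(D+1)$. Since $|\mathcal X|\le2Mk$, we obtain

$$S-\sum_Rz_Ra_R(x)\ge-2\eta k-2L\theta k\cdot2\Lambda\eta L(D+1)\ge-3\eta k.\tag{4}$$

Every active row has $a_R(x)\ge1\ge a_R(x^*)$. Thus (3) and (4) give $\Delta k-lp(N)=\sum_Js(J)x_J^*\le S+6\eta k$. □

We can now assemble the algorithm. Given a rational $0<\epsilon\le1$, take $\ell=\lceil6\Delta/\epsilon\rceil$. Take a rational $\eta_0\le\epsilon$ as in Lemma 3, and put $\eta=\eta_0/(12\Delta)$.

**Algorithm 9** (SEPARATED FORESTS)
`Input:` An $(h,\delta)$-shallow instance of SFP.
`Output:` A subgraph $F$ containing $U$.

1. Compute $\mathcal X$ and $x$ by Lemma 8.
2. Divide $x$ by $1+3\eta$. Add weight on singletons until $a_i(x)=1$ for all $i$.
3. For every member of $\mathcal X$ take a separate tree isomorphic to its pattern. Identify the labelled vertices with their images in $U$. Call the resulting network $N_0$.
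4. Round $x$ in $N_0^r$ for every point of the sample space described below, and keep the cheapest outcome.
5. Delete $r$, replace the remaining edges by their walks in $N$, and **return** the result.

By Lemma 6(i) and Fact 2, the vector after step 2 is feasible. Its cost in $N_0$ is at most

$$\Delta k-\frac{S}{1+3\eta}\le lp(N)+6\eta k+6\eta\Delta k\le lp(N)+\eta_0k.$$

Subgraphs of $N_0$ map to subgraphs of $N$ of no greater length. Hence $N_0$ is an instance of SFP, and $lp(N)\le lp(N_0)\le lp(N)+\eta_0k$. Lemma 3 therefore applies to $x$ in $N_0$. With (2) it gives

$$\mathcal E(N_0^r,x)\le\rho\,(opt+2\epsilon k)+\epsilon k.\tag{5}$$

For step 4, note that $N_0$ has bounded degree and edge lengths at least $\delta$, and that $\phi_J(Y)\le L\Delta$. Each purchase can thus be found by exhaustive search in a neighbourhood of $J$ of constant size. It depends only on the comparisons between the clock of $J$ and those of the groups meeting $J$. There are at most $d=L(2M+1)$ such groups in the support, including $J$.

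Write the clock of $J$ as $-\ln(v_J)/x_J$, with $v_J$ uniform in $(0,1)$. Divide $(0,1)$ into $2^f$ equal intervals, replace $v_J$ by the midpoint of its interval, and break ties by index. The curve on which two clocks agree is monotone in the unit square. So a comparison changes with probability at most $2^{1-f}$.

Now draw the intervals from Fact 4. The expected length of each purchase changes by at most $L\Delta(d2^{1-f}+\zeta)$. The support has at most $(2M+1)k$ groups, so suitable constants $f$ and $\zeta$ make the total change at most $\epsilon k$. The $x_J$ take constantly many values, so clocks can be compared by table lookup.

By (5) and $k\le2\,opt$, the best outcome has value at most $(\rho+10\epsilon)\,opt$. Rescaling $\epsilon$ gives the first part of the next theorem.

**Theorem 10.** *For fixed $\Delta$ and $\epsilon>0$ there is $\delta>0$ such that, on $(h,\delta)$-shallow instances with polylogarithmic $h$, SFP has a fast algorithm with ratio $\rho+\epsilon$. If $h$ is constant, the same ratio is attained deterministically in $O(\log^2m)$ time on polynomially many processors.*

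*Proof.* For constant $h$ a pattern has polynomially many copies. In place of Lemma 5, list them and take a maximal disjoint family. It has at least $\nu/L$ members if $\nu$ disjoint copies exist. Luby's deterministic algorithm [10] finds it, as well as the removal moves, in $O(\log^2m)$ time. There are constantly many moves. Apart from Fact 4, all other steps consist of sorting, summation and computations of constant size. □

## 3 Parallel Approximation of Steiner Minimum Trees

We now allow arbitrary nonnegative integer weights, given in binary.

**Steiner Problem in Networks (SPN)**
*Input:* A connected undirected network $N=(V,E;w)$ with $n$ vertices and $m$ edges, and a set $K\subseteq V$ with $|K|\ge2$.
*Output:* A shortest tree in $N$ containing $K$.

Write $smt=smt(N,K)$. Unless $\mathcal P=\mathcal{NP}$, no polynomial time algorithm has a ratio below $96/95$ [3].

Fix a rational $0<\epsilon\le1$ and put $q=\lceil1/\epsilon\rceil$. We start with two normalizations.

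First, use a minimum spanning tree to find the least $w^*$ such that the edges of weight at most $w^*$ connect $K$. The case $w^*=0$ is trivial. Otherwise $w^*\le smt\le nw^*$. Delete the edges heavier than $nw^*$, keep the component of $K$, and replace each weight $w$ by $\lfloor wn/(\epsilon w^*)\rfloor+1$. At the cost of a factor $1+\epsilon$, the weights are now positive and polynomially bounded. Only this step does arithmetic on the input weights. We count these operations at unit cost; they are in $\mathcal{NC}$ in the bit model as well.

Second, take $q2^q$ copies of the instance and identify them at one terminal. This multiplies $smt$ by $q2^q$. The cheapest restriction of a solution to one copy has at least as good a ratio as the whole solution. We may therefore assume that

$$\text{any two terminals have distance at most }2\,smt/(q2^q).\tag{6}$$

We need two results on shortest paths.

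**Fact 11.** *Consider undirected networks with polynomially bounded positive integer weights, and fix $\epsilon,\epsilon'>0$.*

*(i)* [16] *A tree containing $(1+\epsilon)$-approximate shortest paths from a given source can be computed fast.*

*(ii)* [5] *In deterministic polylogarithmic time on $O(m^{1+\epsilon/2})$ processors one can add $O(m^{1+\epsilon/2})$ edges without changing any distance, so that every two vertices at distance $d$ are joined by a path of length at most $(1+\epsilon')d$ with at most $\beta=\log^{O(1)}n$ edges.* □

The next lemma is Mehlhorn's construction [12] with approximate distances.

**Lemma 12.** *For $W\subseteq V$ there is a fast algorithm computing a weighted tree $T_W$ on $W$ whose edges represent paths of $N$. Any two vertices of $W$ at distance $d$ are joined in $T_W$ by edges of length at most $(1+\epsilon)d$ each. The algorithm also computes a tree in $N$ containing $W$ that is at most $1+\epsilon$ times as long as a minimum spanning tree of $W$ in the metric of $N$.*

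*Proof.* Contract $W$ and apply Fact 11(i). This gives a forest rooted at $W$, with weighted depths $\tilde d(v)$. For each edge $uv$ between different trees, join their roots by an auxiliary edge of length $\tilde d(u)+w(uv)+\tilde d(v)$. Let $T_W$ be a minimum spanning tree of the auxiliary graph.

Consider a shortest path of length $d$ between two vertices of $W$. Each auxiliary edge arising along it has length at most $(1+\epsilon)d$. This proves the first claim. Comparing numbers of components at every threshold gives the bound on the length of $T_W$. Add the corresponding edges $uv$ to the forest and prune the parts containing no vertex of $W$. □

*Reducing the Steiner problem to separated forests.* We adapt the decomposition of [9, Section 3]. The charge per component in SFP lets us work with approximate clusters and with a single subproblem per scale.

Put $\Delta=2^{q+1}$ and take $\delta$ from Theorem 10. Let $N^+$ be the network from Fact 11(ii) with $\epsilon'=\delta^2$.

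For a *shift* $p\in\{0,\dots,q-1\}$ put $b_j=2^{p+(j-2)q}$ for $j\ge0$. Let $\mathcal P_j$ be the partition of $K$ into the components formed by the edges of $T_K$ of length at most $2b_j$. Then $\mathcal P_0$ consists of singletons. Let $j^*=O(\log n)$ be the first index with $\mathcal P_{j^*}=\{K\}$. By (6) and Lemma 12, the edges of $T_K$ have length at most $4\,smt/(q2^q)$. Hence

$$b_{j^*}\le2\,smt/q.\tag{7}$$

For $j<j^*$, obtain $N_j$ from $N^+$ by contracting every class of $\mathcal P_j$ to a terminal. By Lemma 12, these terminals have pairwise distances greater than $b_j$. With $b_j$ as the unit of length, $N_j$ is an instance of SFP. In the original units each component is charged $\Delta b_j=2b_{j+1}$. Let $opt_j$ be the optimum in the original units.

The instance $N_j$ is $(h,\delta)$-shallow for $h=\lceil1/\delta+2\rceil\beta$. Indeed, a shortest path of at most $1/\delta$ units visits at most $1/\delta+1$ terminals. It splits into at most $1/\delta+2$ paths of $N^+$. Replacing each by a path with at most $\beta$ edges adds at most $\delta$ units in total.

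**Lemma 13.** *For some shift, $\sum_{j<j^*}opt_j\le(1+20/q)\,smt$.*

*Proof.* We follow the argument of [9, Section 3.2]. Let $T$ be a Steiner minimum tree, with its edges viewed as intervals. Let $Q$ be a minimum spanning tree of $K$ in the metric of $T$. Its length is at most $2\,smt$. Let $n(b)$ be the number of edges of $Q$ longer than $b$.

At level $j$, take the union of the paths in $T$ that correspond to edges of $Q$ with length in $(b_j,b_{j+1}]$. The ends of each shorter edge of $Q$ are identified in $N_j$. So this gives a solution with at most $n(b_{j+1})+1$ components.

Remove an end segment of length $b_j/2$ from both ends of each such path, and call the rest its *middle*. No point of the middle of a $u$–$v$ path is within $T$-distance $b_j/2$ of a terminal. Such a terminal would be closer to both $u$ and $v$ than they are to each other, contradicting the minimality of $Q$.

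In contrast, every point of a path from a lower level is within $b_j/2$ of a terminal. Middles from different levels are therefore disjoint. Counting the middles, the end segments and the components gives

$$\sum_{j<j^*}opt_j\le smt+\sum_{j<j^*}\Big(b_jn(b_j)+2b_{j+1}\big(n(b_{j+1})+1\big)\Big)\le smt+3\sum_{j\ge0}b_jn(b_j)+4b_{j^*}.$$

Over all shifts, the $b_j$ are distinct powers of two. The powers of two below the length of an edge of $Q$ sum to at most twice that length. So the sums $\sum_jb_jn(b_j)$ total at most $4\,smt$, and for some shift the sum is at most $4\,smt/q$. Now use (7). □

**Algorithm 14** (STEINER TREES IN NETWORKS)
`Input:` A network $N$ and a terminal set $K$.
`Output:` A Steiner tree for $K$.

1. Normalize the instance. Compute $T_K$ and $N^+$.
2. For every shift and every $j<j^*$ do in parallel:
   (a) Apply Theorem 10 to $N_j$, obtaining a subgraph $F_j$ with $t_j$ components.
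   (b) Among the edges of $T_K$ of length at most $2b_{j+1}$, choose a spanning forest $A_j$ on the components of $F_j$.
3. For every shift, form the union of all $F_j$ and $A_j$, with the original endpoints of their edges. Let $W$ be the vertex set of its component containing $K$.
4. Apply Lemma 12 to each $W$ and keep the shortest tree in $N$.
5. Restrict it to the cheapest copy of the original instance, prune it to a Steiner tree for $K$, and **return** this tree.

By induction on $j$, the edges chosen at levels below $j$ connect each class of $\mathcal P_j$. Thus the component in step 3 exists. Each $A_j$ has fewer than $t_j$ edges. For the shift of Lemma 13, the union therefore has length at most

$$\sum_{j<j^*}\big(w(F_j)+2b_{j+1}t_j\big)\le(\rho+\epsilon)(1+20/q)\,smt.$$

Each of its edges is at least as long as the distance between its ends in $N$. Step 4 thus loses at most a factor $1+\epsilon$. Including the normalization, the ratio is at most $(1+\epsilon)^2(1+20\epsilon)(\rho+\epsilon)$.

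After $N^+$ has been computed, the algorithm runs $O(\log n)$ fast computations on networks of size $O(m^{1+\epsilon/2})$. It therefore takes polylogarithmic time on $O(m^{1+\epsilon})$ processors.

Alternatively, compute all distances exactly by repeated squaring, and let $N^+$ be the metric closure of $N$. This replaces Fact 11 and makes $h$ constant, so the second part of Theorem 10 applies. Shortest paths, components and minimum spanning trees all take $O(\log^2n)$ time on polynomially many processors. Rescaling $\epsilon$, we obtain our main result.

**Theorem 15.** *For every fixed $\epsilon>0$, a Steiner tree of length at most $(1.288+\epsilon)\,smt(N,K)$ in an undirected network with nonnegative weights can be computed deterministically*

*(i) in $O(\log^2n)$ time on polynomially many processors, and*

*(ii) in polylogarithmic time on $O(m^{1+\epsilon})$ processors.* □

**Corollary 16.** *For every fixed $\epsilon>0$, SPN with weights given in binary has an $\mathcal{NC}$-approximation algorithm with ratio $1.288+\epsilon$.* □

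Simulating (ii), with $\epsilon/2$, on a single processor gives the following.

**Corollary 17.** *For every fixed $\epsilon>0$, SPN has a deterministic sequential $O(m^{1+\epsilon})$ approximation algorithm with ratio $1.288+\epsilon$.* □

Compared with [14], Theorem 15 lowers the ratio and removes the randomness, and part (ii) needs asymptotically far fewer processors. However, the dependence on $1/\epsilon$ is polynomial in [14] and is not polynomial here. Our constants are very large.

The value $1.288$ enters only through Theorem 1. The authors of [9] mention, without giving a proof, a computer-assisted analysis with ratio $1.27913+\epsilon$. Any smaller constant established for Theorem 1 carries over to Theorem 15 and its corollaries.
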